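\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\LB}{\textnormal{LB}}
\newcommand{\UB}{\textnormal{UB}}
\newcommand{\Budget}{\textnormal{Budget}}
\newcommand{\opt}{\textnormal{\textsc{opt}}}
\newcommand{\alg}{\textnormal{\textsc{alg}}}
\newcommand{\Doubling}{\textnormal{\textsc{Doubling}}}

\begin{document}
\begin{frontmatter}

\title{A Doubling Proof of the General Approximation Theorem for Bicriteria Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Halffmann, Ruzika, Thielen, and Willems proved that, for $0<\epsilon\leq1$, an $\alpha$-approximation algorithm for the weighted sum of two positive objectives yields an $(\alpha(1+2\epsilon),\alpha(1+\frac{2}{\epsilon}))$-approximation of both the budget-constrained problem and the Pareto curve. We give a proof that consists of one inequality and one loop invariant: a lower bound on the optimum is doubled until the corresponding weighted sum solution meets the relaxed budget. The proof works for every $\epsilon>0$, improves the second factor to $\alpha(1+\frac{1}{\epsilon})$, and removes the factor $\frac{1}{\epsilon}$ from the running time. The same invariant justifies a binary search even if the weighted sum problem is solved only approximately.
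\end{abstract}

\begin{keyword}
bicriteria minimization \sep weighted sum \sep budget constraint \sep approximate Pareto curve
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many optimization problems come with two competing cost functions. A weighted sum of the two is often no harder to minimize than a single cost. In contrast, minimizing one cost under a budget on the other is $\textsf{NP}$-hard already for paths and spanning trees, and the Pareto curve can be exponentially large. It is therefore useful to know how well these two tasks can be approximated with an algorithm for weighted sums alone.

\medskip

Halffmann, Ruzika, Thielen, and Willems~\cite{HRTW} gave a general answer. From any $\alpha$-approximation algorithm for the weighted sum problem and any $0<\epsilon\leq1$, they obtain the guarantee $(\alpha(1+2\epsilon),\alpha(1+\frac{2}{\epsilon}))$ for both tasks. This note gives a simpler proof of their theorem.

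\subsection{Previous Work}

The proof in~\cite{HRTW} generalizes an argument of Eubank et al.~\cite{Eubank} for a cut problem. For a budget~$B$ with optimum value~$\opt$, it first analyzes the ideal weight $\epsilon B/\opt$. As this weight is unknown, it then bounds the loss caused by missing it by a factor of $1+\epsilon$ in either direction. Finally, it covers the range of possible ideal weights by powers of $1+\epsilon$, so that one of the resulting candidates is good. For \emph{exact} weighted sum algorithms, a monotonicity lemma leads to a binary search and, under further assumptions, to the guarantee $(1+\epsilon,1+\frac{1}{\epsilon})$ by parametric search.

\medskip

Fine geometric grids also underlie the methods of Papadimitriou and Yannakakis~\cite{PY} and of Gla{\ss}er et al.~\cite{Glasser}. Bazgan et al.~\cite{BRTV} treat $p$~objectives by rounding the objective vector of an unknown target solution to such a grid and using the reciprocals as weights. Among other results, this gives the factor $p\alpha+\epsilon$ in every objective. Bachtler~\cite[Section~4]{Bachtler} gives a very short proof without rounding that exact weighted sum optima achieve the factor~$p$. This is an existence statement, since the weights are computed from the solution to be approximated.

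\medskip

The search closest to ours is that of Marathe et al.~\cite[Section~6]{Marathe} for network design with integral costs. They parametrize the weight by an estimate of the optimum and bisect according to the weighted objective value, aiming at the guarantee $(\alpha(1+\epsilon),\alpha(1+\frac{1}{\epsilon}))$. Appendix~2 of~\cite{HRTW} shows that the monotonicity claimed in their analysis can fail for $\alpha>1$, and that their algorithm, as stated, can reject feasible instances.

\subsection{Our Contribution}

Instead of approximating the ideal weight, we maintain a \emph{lower bound}~$t$ on~$\opt$ and use the weight $\epsilon B/t$. Every solution obtained in this way is good in the second objective. If it is also good in the first, we stop. If it is not, then $2t$ is still a lower bound.

This is the whole argument. It dispenses with the two-sided perturbation analysis, with the proof that a grid comes close to an unknown weight, and with the selection among candidates. It also gives more than the original theorem: the guarantee is $(\alpha(1+2\epsilon),\alpha(1+\frac{1}{\epsilon}))$ for every $\epsilon>0$, and the number of weighted sum problems does not depend on~$\epsilon$. Moreover, the invariant $t\leq\opt$ replaces the monotonicity lemma of~\cite{HRTW}. For the budget-constrained problem, both binary search and the guarantee $(\alpha(1+\epsilon),\alpha(1+\frac{1}{\epsilon}))$ thus become available for all $\alpha\geq1$.

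\medskip

The ingredients are not new. Inequality~\eqref{eq:main} below, which restates the guarantee of the weighted sum algorithm, is also the starting point of~\cite{HRTW,Eubank}. Doubling is a standard device, and reading a failed test as a lower bound on the optimum is familiar from Hochbaum and Shmoys~\cite{HS}, Hassin~\cite{Hassin}, and Marathe et al.~\cite{Marathe}. Bisection on the relaxed budget test is used in~\cite{HRTW} for $\alpha=1$, and Kulik et al.~\cite{KST} bisect over Lagrange multipliers with an approximate oracle for maximization problems. Our contribution is the observation that the relaxed budget test certifies the next lower bound, and that this alone proves the theorem.

\medskip

Section~\ref{sec:def} fixes the notation and Section~\ref{sec:main} contains the proof. Section~\ref{sec:imp} gives the two refinements. Section~\ref{sec:pareto}, which does not depend on them, treats Pareto curves.

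\section{Problem Definition}\label{sec:def}

We work in the setting of~\cite{HRTW}. An instance of a bicriteria minimization problem~$\Pi$ has a set~$S$ of feasible solutions, possibly infinite, and two rational-valued objectives $f_1,f_2$ that can be evaluated in polynomial time. We are given rational bounds of polynomial encoding length with
\[
0<\LB(i)\leq f_i(x)\leq\UB(i)\qquad\text{for all $x\in S$ and $i=1,2$.}
\]

\begin{defn}
An \emph{$\alpha$-approximation algorithm for the weighted sum problem}, where $\alpha\geq1$, is a polynomial-time algorithm~$\alg$ that maps an instance and a rational weight $\gamma>0$ to a solution $x=\alg(\gamma)\in S$ with
\[
f_1(x)+\gamma f_2(x)\leq\alpha\bigl(f_1(y)+\gamma f_2(y)\bigr)\qquad\text{for all }y\in S,
\]
or reports that $S=\emptyset$.
\end{defn}

As the first call detects the latter case, we assume $S\neq\emptyset$.

\begin{defn}
In the \emph{budget-constrained problem}~$\Pi^{\Budget}$, the input also contains a budget $B>0$. We call $B$ \emph{attainable} if $f_1(y)\leq B$ for some $y\in S$, and then put $\opt(B):=\inf\{f_2(y):y\in S,\ f_1(y)\leq B\}$. An \emph{$(a,b)$-approximation algorithm} for $\Pi^{\Budget}$ runs in polynomial time and, for attainable~$B$, returns some $x\in S$ with $f_1(x)\leq aB$ and $f_2(x)\leq b\cdot\opt(B)$.
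\end{defn}

\begin{defn}
A set $P\subseteq S$ is an \emph{$(a,b)$-approximate Pareto curve} if each $y\in S$ has some $x\in P$ with $f_1(x)\leq af_1(y)$ and $f_2(x)\leq bf_2(y)$.
\end{defn}

The numbers $B$, $\epsilon$, and $\alpha$ are given rationals (see footnote~\ref{fn:alpha} for irrational~$\alpha$). All weights used below have polynomial encoding length. We write $T_{\alg}$ for the time of one call of~$\alg$, including forming the weight and evaluating the output. Logarithms inside $\mathcal{O}(\cdot)$ are read as being at least~$1$.

\section{A Bicriteria Approximation Algorithm by Doubling}\label{sec:main}

Fix $\epsilon>0$ and a budget~$B$. For $t>0$, let $x_t:=\alg(\epsilon B/t)$. We say that $t$ is \emph{accepted} if $f_1(x_t)\leq\alpha(1+2\epsilon)B$, and \emph{rejected} otherwise.

\begin{quote}
$\Doubling(t_0)$: Try $t=t_0,2t_0,4t_0,\dots$ as long as $t\leq\UB(2)$, and stop as soon as $t$ is accepted. Return the last solution~$x_t$ computed.
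\end{quote}

\begin{prop}\label{prop:main}
If $B$ is attainable and $0<t_0\leq\LB(2)$, then $\Doubling(t_0)$ returns a solution~$x$ with $f_1(x)\leq\alpha(1+2\epsilon)B$ and $f_2(x)\leq\alpha(1+\frac{1}{\epsilon})\opt(B)$.
\end{prop}

\begin{proof}
Write $\opt=\opt(B)$. Apply the guarantee of~$\alg$ to all $y\in S$ with $f_1(y)\leq B$, take the infimum, and divide by~$B$:
\begin{equation}\label{eq:main}
\frac{f_1(x_t)}{B}+\epsilon\,\frac{f_2(x_t)}{t}\;\leq\;\alpha\Bigl(1+\epsilon\,\frac{\opt}{t}\Bigr).
\end{equation}
Initially, $t\leq\opt$. If $t$ is rejected, the left side of~\eqref{eq:main} exceeds $\alpha(1+2\epsilon)$, so $2t<\opt\leq\UB(2)$. Thus the loop continues and $t\leq\opt$ is preserved. It therefore ends at an accepted value $t\leq\opt$. Acceptance is the claimed bound on~$f_1$, and~\eqref{eq:main} gives $f_2(x_t)\leq\alpha(\frac{t}{\epsilon}+\opt)\leq\alpha(1+\frac{1}{\epsilon})\opt$.
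\end{proof}

Whether or not $B$ is attainable, $\Doubling(\LB(2))$ makes at most $1+\log_2\frac{\UB(2)}{\LB(2)}$ calls of~$\alg$. We have shown:

\begin{thm}\label{thm:main}
Let $\alg$ be an $\alpha$-approximation algorithm for the weighted sum problem. For every $\epsilon>0$, the problem $\Pi^{\Budget}$ has an $(\alpha(1+2\epsilon),\alpha(1+\frac{1}{\epsilon}))$-approximation algorithm that runs in time $\mathcal{O}\bigl(T_{\alg}\cdot\log_2\frac{\UB(2)}{\LB(2)}\bigr)$.
\end{thm}

Weakening the second factor and the time bound gives the main theorem of~\cite{HRTW}.\footnote{\label{fn:alpha}For the corollary, $\alpha$ need not be rational or known exactly. Given a rational $\theta\in[\alpha(1+\epsilon),\alpha(1+2\epsilon)]$, use the weights $\epsilon B/(2t)$ and accept if $f_1(x_t)\leq\theta B$. Then~\eqref{eq:main} holds with $\epsilon/2$ in place of~$\epsilon$, rejection still implies $2t<\opt$, and the same proof gives the guarantee $(\theta,\alpha(1+\frac{2}{\epsilon}))$.}

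\begin{cor}[{\cite[Section~3]{HRTW}}]
Under the same assumption and for $0<\epsilon\leq1$, the problem $\Pi^{\Budget}$ has an $(\alpha(1+2\epsilon),\alpha(1+\frac{2}{\epsilon}))$-approximation algorithm that runs in time $\mathcal{O}\bigl(T_{\alg}\cdot\frac{1}{\epsilon}\cdot\log_2\frac{\UB(2)}{\LB(2)}\bigr)$.
\end{cor}

\section{Improvements}\label{sec:imp}

We record two further uses of the invariant $t\leq\opt$. In both, $\alg$ is any $\alpha$-approximation algorithm for the weighted sum problem. The correctness proofs assume that $B$ is attainable, while the bounds on the number of calls hold for every~$B$.

\subsection{Binary Search}\label{subsec:binary}

Let $t_i:=2^i\cdot\LB(2)$, and let $m$ be the largest index with $t_m\leq\UB(2)$. By the proof of Proposition~\ref{prop:main},
\begin{equation}\label{eq:step}
t_0\leq\opt<t_{m+1},\qquad\text{and if $t_i$ is rejected, then }t_{i+1}<\opt.
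\end{equation}
In particular, $t_m$ is accepted. Starting from $\ell=0$ and $r=m$, we maintain indices $\ell\leq r$ such that $t_\ell\leq\opt$ and $t_r$ is accepted. While $\ell<r$, let $i:=\lfloor(\ell+r)/2\rfloor$. Set $r:=i$ if $t_i$ is accepted, and $\ell:=i+1$ otherwise. By~\eqref{eq:step}, both properties are preserved.

After at most $\lceil\log_2(m+1)\rceil$ steps we have $\ell=r$, so $t:=t_\ell$ is accepted and $t\leq\opt$. We return~$x_t$, and~\eqref{eq:main} bounds $f_2(x_t)$ as before. No relation between the answers of~$\alg$ for different weights was needed.

\begin{thm}
The guarantee of Theorem~\ref{thm:main} can be achieved in time $\mathcal{O}\bigl(T_{\alg}\cdot\log_2\log_2\frac{\UB(2)}{\LB(2)}\bigr)$.
\end{thm}

\subsection{Removing the Factor Two}

In this subsection only, we accept~$t$ if $f_1(x_t)\leq\alpha(1+\epsilon)B$. For a rejected~$t$, inequality~\eqref{eq:main} and $f_2(x_t)\geq\LB(2)$ give
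\[
\alpha(1+\epsilon)+\epsilon\,\frac{\LB(2)}{t}<\alpha\Bigl(1+\epsilon\,\frac{\opt}{t}\Bigr),
\qquad\text{that is,}\qquad t+\frac{\LB(2)}{\alpha}<\opt.
\]
Hence~\eqref{eq:step} holds for the sequence $t_i:=(1+\frac{i}{\alpha})\LB(2)$, where $m$ is again the largest index with $t_m\leq\UB(2)$. The search of Subsection~\ref{subsec:binary} finds an accepted $t\leq\opt$, and~\eqref{eq:main} yields $f_2(x_t)\leq\alpha(1+\frac{1}{\epsilon})\opt$. Since $m+1\leq\alpha\cdot\UB(2)/\LB(2)$, we obtain the guarantee aimed at in~\cite{Marathe}:

\begin{thm}\label{thm:sharp}
For every $\epsilon>0$, the problem $\Pi^{\Budget}$ has an $(\alpha(1+\epsilon),\alpha(1+\frac{1}{\epsilon}))$-approximation algorithm that runs in time $\mathcal{O}\bigl(T_{\alg}\cdot\log_2\frac{\alpha\cdot\UB(2)}{\LB(2)}\bigr)$.
\end{thm}

\section{Obtaining an Approximate Pareto Curve}\label{sec:pareto}

With a suitable starting value, $\Doubling$ uses the same weights for all budgets, and the budget only determines where it stops. Let $R:=\frac{\UB(1)\cdot\UB(2)}{\LB(1)\cdot\LB(2)}$ and compute
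\[
P:=\{\alg(\gamma_i): i=0,1,\dots,\lfloor\log_2R\rfloor\},\qquad\text{where }\gamma_i:=\frac{\epsilon\cdot\UB(1)}{2^i\cdot\LB(2)}.
\]
Given $y\in S$, consider the attainable budget $B:=f_1(y)$ and the starting value $t_0:=\LB(2)\cdot B/\UB(1)\leq\LB(2)$. At $t=2^it_0$, the algorithm $\Doubling(t_0)$ uses the weight~$\gamma_i$, and $t\leq\UB(2)$ implies $2^i\leq R$ because $B\geq\LB(1)$. Its output~$x$ therefore lies in~$P$. As $\opt(B)\leq f_2(y)$, Proposition~\ref{prop:main} gives $f_1(x)\leq\alpha(1+2\epsilon)f_1(y)$ and $f_2(x)\leq\alpha(1+\frac{1}{\epsilon})f_2(y)$. We have shown:

\begin{thm}
Let $\alg$ be an $\alpha$-approximation algorithm for the weighted sum problem. For every $\epsilon>0$, an $(\alpha(1+2\epsilon),\alpha(1+\frac{1}{\epsilon}))$-approximate Pareto curve with at most $1+\log_2R$ elements can be computed in time $\mathcal{O}(T_{\alg}\cdot\log_2R)$.
\end{thm}

This contains the theorem of~\cite[Section~5]{HRTW}, which gives the guarantee $(\alpha(1+2\epsilon),\alpha(1+\frac{2}{\epsilon}))$ for $0<\epsilon\leq1$ in time $\mathcal{O}(T_{\alg}\cdot\frac{1}{\epsilon}\cdot\log_2R)$.

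\section{Conclusion}

Both forms of the theorem of Halffmann et al.\ follow from one fact: if the solution for the weight $\epsilon B/t$ violates the relaxed budget, then the optimum exceeds~$2t$. All of our running times depend on the range of the objective values. In particular, Theorem~\ref{thm:sharp} does not replace the strongly polynomial bound that~\cite{HRTW} obtains by parametric search for suitable exact algorithms. It would be interesting to know for which approximate weighted sum algorithms such a bound is possible.

\end{document}
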